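# A Necessary and Sufficient Cut Condition for Distributed Time Synchronization from Noisy Difference Measurements under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the DiSync algorithm of Liao and Barooah converges. We assume that the link weights are symmetric or balanced, and that gain times weighted degree is eventually bounded by a constant below one. For any deterministic switching sequence and any square integrable noise, the error converges in mean square, from every starting time and value, if and only if two conditions hold. Every cut must carry infinite total weight, and the residual accumulated on every cut over late time windows must be negligible compared with one plus the weight it carries. Applied to sample paths, the same criterion characterizes almost sure convergence under random switching. The proof rests on a finite-time error bound that is linear in the number of nodes and is exactly sharp when gain times degree is at most one half. We also identify the limit, including cases where the averaged Laplacian is singular.

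**Index Terms.** Time synchronization, stochastic approximation, difference measurements, switching topology, cut condition.

## I. Introduction

Nodes of a wireless network can recover a global time once they know the skews and offsets of their clocks. By exchanging time stamps, two neighbors can measure the difference of their offsets and of their log-skews. These measurements are noisy and generally biased. In a mobile network they are available only while the two nodes are in range.

Liao and Barooah [1] proposed the DiSync algorithm for fusing such measurements with a decreasing gain. Their main theorem shows that the error converges in mean square to $\bar L_b^{-1}\bar D\gamma$, where $\gamma$ is the measurement bias and $\bar L_b,\bar D$ are time averages of graph matrices. It makes four assumptions:

- the noise is independent over time and has constant mean;
- the gain is $c_1/(k+c_2)$;
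- the graphs are jointly connected over windows of fixed length;
- the time averages exist.

A second theorem treats graphs driven by an ergodic Markov chain.

The error dynamics are those of noisy consensus, for which most results concern zero-mean noise [2], [3], [4]. Chen, Wang, Chen and Yin [5] allow balanced graphs whose connection windows grow like $k^\delta$. They show that one gain sequence serves all such graph sequences exactly when $\delta\le 1/2$. This is a worst-case threshold for a class of networks, and it does not decide the behavior of a given one. Exact criteria are known in two other settings. Without noise, the criterion is the infinite flow property [6], [7]. For stochastic approximation with a fixed stable mean field, it is the Kushner–Clark noise condition [8], [9], which also has a version for rates [10].

In this paper we give an exact criterion for noisy estimation under arbitrary switching. We require only symmetric or balanced weights and an eventual bound on the step size (Assumption 1). Theorem 1 shows that DiSync converges if and only if infinite flow holds and each cut satisfies a Kushner–Clark type condition *on the time scale set by its own accumulated weight*. None of the four assumptions above is used. The noise may be biased, correlated and nonstationary, and different links may be active at incomparable frequencies. Theorem 2 gives the underlying finite-time bound, and Theorem 3 extends the Markovian result of [1] to any graph process independent of the noise. To our knowledge, the criterion and the sharp bound are new.

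Several ingredients have precedents. Cut conditions on an adversary guarantee stability in dynamic load balancing [11], [12], and the hypothesis of Theorem 2 is of that type. Potentials built from sorted coordinates, and finiteness of the total flow of an averaging process, appear in [7]; see also [13]. For relaxed projections in arbitrary order, boundedness was proved in [14] and finite total displacement in [15]. Our main step is to decompose the adjoint dynamics into level sets. This writes the effect of any input as a combination of window sums over cuts, with coefficients bounded independently of the switching.

## II. Problem formulation

The node set $\mathcal V$ has $n$ elements. It consists of a nonempty set $\mathcal V_r$ of reference nodes and a set $\mathcal V_b$ of $N\ge1$ other nodes. Node $u$ has a scalar variable $x_u$, its log-skew or offset, which is known only if $u\in\mathcal V_r$. At index $k=0,1,\dots$ the network is described by weights $a_{uv}(k)\ge0$, with $a_{uu}(k)=0$. If $a_{uv}(k)>0$, node $u$ obtains

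$$\zeta_{u,v}(k)=x_u-x_v+\epsilon_{u,v}(k).\tag{1}$$

In [1] the weights are symmetric with values in $\{0,1\}$. Neighbors there share one measurement, so $\epsilon_{u,v}=-\epsilon_{v,u}$. We impose these restrictions only where stated.

Fix $p\in[1,\infty]$. We write $\|\cdot\|$ for the $L^p$ norm of a random variable, and $\|z\|=\max_u\|z_u\|$ for a random vector. Mean square convergence is the case $p=2$. The symbols $|\cdot|_1$ and $|\cdot|_\infty$ denote the usual vector norms and their induced matrix norms. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1=\mathbf 1_{\mathcal V_b}$.

## III. The DiSync algorithm

We use the synchronous form of the algorithm, which the iteration schedule of [1] provides. Given gains $m(k)\ge0$, each $u\in\mathcal V_b$ computes

$$\hat x_u(k+1)=\hat x_u(k)+m(k)\sum_{v\in\mathcal V}a_{uv}(k)\big(\hat x_v(k)+\zeta_{u,v}(k)-\hat x_u(k)\big).\tag{2}$$

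Reference nodes keep their true values. The errors $e_u=\hat x_u-x_u$, $u\in\mathcal V_b$, satisfy

$$e(k+1)=\big(I-m(k)L_b(k)\big)e(k)+m(k)D(k)\epsilon(k).\tag{3}$$

Here $L_b(k)$ is the grounded Laplacian, with diagonal entries $\sum_{v\in\mathcal V}a_{uv}(k)$ and off-diagonal entries $-a_{uv}(k)$. The $u$th entry of $D(k)\epsilon(k)$ is $\sum_v a_{uv}(k)\epsilon_{u,v}(k)$.

Let $e^*$ be a candidate limit, extended by zero on $\mathcal V_r$. We say that the algorithm *converges to $e^*$* if $\|e(k)-e^*\|\to0$ for every starting index and every starting value in $L^p$. With $z=e-e^*$ and $Q(k)=m(k)L_b(k)$,

$$z(k+1)=(I-Q(k))z(k)+w(k),\qquad w(k)=m(k)\big(D(k)\epsilon(k)-L_b(k)e^*\big).\tag{4}$$

Put $\Phi(t,s)=(I-Q(t-1))\cdots(I-Q(s))$ and $\Phi(s,s)=I$.

A *cut* is a nonempty set $S\subseteq\mathcal V_b$. A *window* is a finite interval $W=[s,t)$ of indices. The weight of $S$ at index $k$ is

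$$c_S(k)=\mathbf 1_S^\top Q(k)\mathbf 1_S=m(k)\sum_{u\in S,\ v\in\mathcal V\setminus S}a_{uv}(k).$$

Its accumulated weight and accumulated residual are

$$C_S(W)=\sum_{k\in W}c_S(k),\qquad R_S(W)=\sum_{k\in W}\mathbf 1_S^\top w(k).\tag{5}$$

Define the non-increasing function

$$\Gamma(s)=\max_S\ \sup_{W\subset[s,\infty)}\frac{\|R_S(W)\|}{1+C_S(W)},\qquad \Gamma_\infty=\lim_{s\to\infty}\Gamma(s)\in[0,\infty].\tag{6}$$

For symmetric weights and shared measurements, the links inside $S$ cancel, and

$$R_S(W)=\sum_{k\in W}m(k)\sum_{u\in S,\ v\notin S}a_{uv}(k)\big(\epsilon_{u,v}(k)-e_u^*+e_v^*\big).\tag{7}$$

## IV. Convergence analysis of DiSync algorithm

**Assumption 1.** Every $L_b(k)$ has nonnegative column sums. There are $k_0$ and $\theta\in(0,1)$ such that $m(k)\sum_v a_{uv}(k)\le\theta$ for all $u\in\mathcal V_b$ and $k\ge k_0$.

The first part holds for symmetric weights and for balanced digraphs. The second holds whenever the weights are bounded and $m(k)\to0$, and it also admits small constant gains. We set

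$$K=\max\{1,\theta/(1-\theta)\},$$

so $K=1$ when $\theta\le1/2$.

### A. Deterministic Topology Switching

In this subsection the weights and gains are deterministic. The noises $\epsilon_{u,v}(k)$ and the entries of $e^*$ are arbitrary elements of $L^p$.

**Theorem 1.** *Under Assumption 1, the algorithm converges to $e^*$ if and only if*

- **(C1)** *$\sum_k c_S(k)=\infty$ for every cut $S$, and*
- **(C2)** *$\Gamma_\infty=0$.*

*In addition, the following hold.*

*(a) Under (C1), every trajectory satisfies*

$$\frac{\Gamma_\infty}{2N}\le\limsup_{k\to\infty}\|e(k)-e^*\|\le 3KN\,\Gamma_\infty .$$

*(b) Under (C1) and (C2), the matrix below is invertible for large $k$, and in $L^p$,*

$$e^*=\lim_{k\to\infty}\Big(\sum_{j<k}m(j)L_b(j)\Big)^{-1}\sum_{j<k}m(j)D(j)\epsilon(j).\tag{8}$$

*(c) Suppose $|\Phi(k,s)|_\infty\le B(s/k)^\nu$ for all large $s$ and all $k\ge s$, and let $0<r<\nu$. Then $\|e(k)-e^*\|=O(k^{-r})$ if and only if $\Gamma(k)=O(k^{-r})$.*

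Formula (8) replaces the ratio of limits $\bar L_b^{-1}\bar D\gamma$ in [1] by a limit of ratios. It remains meaningful when $\bar L_b$ is singular or does not exist. Theorem 1 follows from a bound that needs no connectivity at all.

**Theorem 2.** *Let Assumption 1 hold, and let $k_0\le s<t$ and $\rho,\sigma\ge0$. Suppose that*

$$\|R_S(W)\|\le\sigma+\rho\,C_S(W)\quad\text{for every cut }S\text{ and every window }W\subset[s,t).\tag{9}$$

*Then*

$$\|z(t)-\Phi(t,s)z(s)\|\le KN\rho+(2KN-1)\sigma.\tag{10}$$

Section V shows that (10) is exactly sharp for $K=1$ and every $\rho>0$, $\sigma\ge0$.

The proofs use two lemmas. For $y\in\mathbb R^N$, let $\Psi_i(y)$ be the sum of the $i$ largest entries of $y$, and put $\Psi=\sum_{i=1}^N\Psi_i$. Each $\Psi_i$ is a maximum of linear functions, so $\Psi$ is sublinear. For $y\ge0$ write $\{y>\lambda\}=\{u:y_u>\lambda\}$. Then

$$y=\int_0^\infty\mathbf 1_{\{y>\lambda\}}\,d\lambda,\qquad \Psi(y)=\int_0^\infty\Psi(\mathbf 1_{\{y>\lambda\}})\,d\lambda .$$

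All integrals over $\lambda$ below are finite sums.

**Lemma 1.** *Let $Q$ be an $N\times N$ matrix with nonpositive off-diagonal entries, nonnegative row and column sums, and diagonal entries at most $\theta$. Put $c_S=\mathbf 1_S^\top Q\mathbf 1_S$ and $F(y)=\int_0^\infty c_{\{y>\lambda\}}\,d\lambda$. For every $y\ge0$,*

$$F(y)\le K\big(\Psi(y)-\Psi(y-Qy)\big),\tag{11}$$

$$|Qy|_1\le 2F(y)-\mathbf 1^\top Qy\le 2F(y).\tag{12}$$

*The same inequalities hold for $Q^\top$, with the same $F$.*

*Proof.* First take $y=\mathbf 1_S$ with $|S|=j\ge1$, and let $h=Q\mathbf 1_S$. The sign pattern and the row sums give $0\le h_u\le\theta$ for $u\in S$ and $-\theta\le h_v\le0$ for $v\notin S$. Also $\sum_{u\in S}h_u=c_S$. Hence $|h|_1=2c_S-\mathbf 1^\top h$. The column sums give $\mathbf 1^\top h\ge0$.

The vector $g=\mathbf 1_S-h$ has entries in $[0,1]$ and total at most $j$. So $\Psi_i(g)\le\min\{i,j\}=\Psi_i(\mathbf 1_S)$ for every $i$. For $i=j$ we gain more. If $|U|=j$, then $|U\setminus S|=|S\setminus U|$. Since $1-\theta\ge\theta/K$,

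$$j-\sum_{u\in U}g_u\ \ge\ \sum_{u\in U\cap S}h_u+(1-\theta)|U\setminus S|\ \ge\ \sum_{u\in U\cap S}h_u+\frac1K\sum_{u\in S\setminus U}h_u\ \ge\ \frac{c_S}{K}.$$

Thus $\Psi(g)\le\Psi(\mathbf 1_S)-c_S/K$.

For general $y\ge0$, integrate over its level sets and use the sublinearity of $\Psi$ and $|\cdot|_1$. Transposition changes neither the hypotheses nor $c_S$. ∎

For $k\ge k_0$ the matrix $Q(k)$ satisfies these hypotheses, and we write $F_k$ for its functional. The matrix $I-Q(k)$ is then nonnegative, with row and column sums at most one.

The next lemma is a grounded form of the infinite flow theorem [6], [7]. We include its short proof.

**Lemma 2.** *Under Assumption 1, (C1) holds if and only if $\Phi(k,s)\to0$ as $k\to\infty$ for every $s$.*

*Proof.* It suffices to consider $s\ge k_0$. Let $y(k)=\Phi(k,s)\mathbf 1\in[0,1]^N$. By (11), $\sum_kF_k(y(k))<\infty$. By (12), $y(k)$ therefore has a limit.

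Suppose the limit has nonempty support $S$, and let $3d$ be its least positive entry. For large $k$ we have $\{y(k)>\lambda\}=S$ for all $\lambda\in[d,2d]$. So $F_k(y(k))\ge d\,c_S(k)$, and (C1) fails. Under (C1), therefore, $y(k)\to0$. Since $\Phi(k,s)$ is nonnegative, it tends to zero.

Conversely, if (C1) fails for $S$, choose $s\ge k_0$ with $\sum_{k\ge s}c_S(k)\le1/4$. By (12), $|Q(k)^\top\mathbf 1_S|_1\le2c_S(k)$. So $\mathbf 1_S^\top y(k)$ decreases by at most $2c_S(k)$ at step $k$, and it stays at least $1/2$. ∎

*Proof of Theorem 2.* Fix $u\in\mathcal V_b$ and let $\phi(k)=\Phi(t,k)^\top\mathbf 1_{\{u\}}$ for $s\le k\le t$. These vectors lie in $[0,1]^N$ and satisfy $\phi(k+1)-\phi(k)=Q(k)^\top\phi(k+1)$. The $u$th entry of $z(t)-\Phi(t,s)z(s)$ is

$$X=\sum_{k=s}^{t-1}\phi(k+1)^\top w(k).$$

Let $\mu=\mathbf 1^\top\phi(s)$. We have $\Psi(\phi(t))=N$ and $\Psi(\phi(s))\ge\mu$. Summing (11) and (12) for the transposed matrices gives

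$$\sum_{k=s}^{t-1}F_k(\phi(k+1))\le K(N-\mu),\qquad \sum_{k=s}^{t-1}|\phi(k+1)-\phi(k)|_1\le2K(N-\mu)-(1-\mu).\tag{13}$$

Put $S_\lambda(k)=\{\phi(k)>\lambda\}$, so that

$$X=\int_0^1\sum_{k=s}^{t-1}\mathbf 1_{S_\lambda(k+1)}^\top w(k)\,d\lambda .$$

For fixed $\lambda$, divide $[s,t)$ into maximal windows on which $S_\lambda(k+1)$ is constant. Let $J(\lambda)$ count the windows on which this set is nonempty. Applying (9) on each of them yields

$$\|X\|\le\sigma\int_0^1J(\lambda)\,d\lambda+\rho\sum_{k=s}^{t-1}F_k(\phi(k+1)).\tag{14}$$

Every window except the first begins with a change of the level set. If the first is counted, then $S_\lambda(s)$ is nonempty or differs from $S_\lambda(s+1)$. Consequently

$$J(\lambda)\le|S_\lambda(s)|+\sum_{k=s}^{t-1}|S_\lambda(k+1)\,\triangle\, S_\lambda(k)|.$$

Integrating and using (13),

$$\int_0^1J(\lambda)\,d\lambda\le\mu+2K(N-\mu)-(1-\mu)\le2KN-1.$$

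Substituting this and (13) into (14) proves (10). ∎

This proof applies to any recursion of the form (4), with arbitrary input $w$ and matrices as in Lemma 1.

*Proof of Theorem 1.* Let $s\ge k_0$ be no earlier than the starting index. Theorem 2 with $\rho=\sigma=\Gamma(s)$ gives

$$\|z(k)\|\le|\Phi(k,s)|_\infty\|z(s)\|+3KN\,\Gamma(s),\qquad k\ge s.\tag{15}$$

In the other direction, summing (4) over $S$ and a window $W=[s',t)$ gives

$$R_S(W)=\mathbf 1_S^\top\big(z(t)-z(s')\big)+\sum_{k\in W}\mathbf 1_S^\top Q(k)z(k).$$

Since $|Q(k)^\top\mathbf 1_S|_1\le2c_S(k)$, it follows that

$$\Gamma(s)\le2N\sup_{k\ge s}\|z(k)\|.\tag{16}$$

Lemma 2, (15) and (16) prove (a), and hence the sufficiency of (C1) and (C2).

Conversely, suppose the algorithm converges. Then (16) gives (C2). Subtracting two trajectories started at $s$ shows that $\Phi(k,s)\to0$, and Lemma 2 gives (C1).

For (b), write $\Lambda_k$ and $f_k$ for the matrix sum and the vector sum in (8). Then $f_k-\Lambda_ke^*=\sum_{j<k}w(j)$. For $k>s$,

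$$\|R_S([0,k))\|\le\|R_S([0,s))\|+\Gamma(s)\big(1+C_S([0,k))\big).$$

So (C1) and (C2) imply

$$\rho_k:=\max_S\frac{\|R_S([0,k))\|}{C_S([0,k))}\longrightarrow0 .$$

Fix $k$ so large that all the denominators are positive. Choose $h>0$ such that $h\Lambda_k$ has diagonal entries at most $1/2$. Consider the time-invariant iteration

$$y\mapsto(I-h\Lambda_k)y+h(f_k-\Lambda_ke^*),$$

started at zero. By Lemma 2, the powers of $I-h\Lambda_k$ tend to zero. Hence $\Lambda_k$ is invertible, and the iteration tends to $\Lambda_k^{-1}f_k-e^*$. It satisfies (9) with $\sigma=0$ and $\rho=\rho_k$. Theorem 2 gives $\|\Lambda_k^{-1}f_k-e^*\|\le N\rho_k$, which proves (8).

For (c), necessity follows from (16). For sufficiency, choose $q>2$ with $B(2/q)^{\nu-r}\le1/2$, and put $s=\lceil k/q\rceil$ in (15). For large $k$ we have $s<k$ and

$$k^r\|z(k)\|\le\tfrac12s^r\|z(s)\|+3KNq^r\,s^r\Gamma(s).$$

The last term is bounded, so induction shows that $k^r\|z(k)\|$ is bounded. ∎

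For the noise model of [1], the criterion reduces to a condition on the biases alone.

**Assumption 2.** The weights are symmetric with values in $\{0,1\}$, and $m(k)\to0$. The noise satisfies $\epsilon_{u,v}=-\epsilon_{v,u}$, has constant mean $\gamma_{u,v}$ and variance at most $\varsigma^2$, and is uncorrelated across different times. The initial error is square integrable.

This implies Assumption 1 with $K=1$. Let $\bar\gamma=\max|\gamma_{u,v}|$. Let $R_S^\gamma$ and $\Gamma^\gamma$ denote (7) and (6) with $\epsilon$ replaced by $\gamma$.

**Corollary 1.** *Let Assumption 2 hold and let $e^*$ be deterministic. The algorithm converges to $e^*$ in mean square if and only if (C1) holds and $\Gamma^\gamma_\infty=0$. Under (C1) alone, the variances tend to zero and $\limsup_k|Ee(k)|_\infty\le N\bar\gamma$.*

*Proof.* Take $p=2$ and $\kappa_s=n^2\sup_{k\ge s}m(k)$. The terms of $R_S(W)-R_S^\gamma(W)$ at different times are centered and uncorrelated. The term at time $k$ has norm at most $\varsigma c_S(k)$. For $W\subset[s,\infty)$ we therefore have

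$$\|R_S(W)-R_S^\gamma(W)\|\le\varsigma\sqrt{\kappa_sC_S(W)}\le\varsigma\sqrt{\kappa_s}\,\big(1+C_S(W)\big).\tag{17}$$

Thus $\Gamma_\infty=\Gamma_\infty^\gamma$, and the equivalence follows from Theorem 1.

The centered error obeys (3) with noise $\epsilon-\gamma$. Under (C1) it tends to zero by (17) and Theorem 1. The mean obeys (3) with noise $\gamma$. With $e^*=0$ it satisfies (9) for $\sigma=0$ and $\rho=\bar\gamma$, so Theorem 2 and Lemma 2 give the last claim. ∎

**Remark 1.** Theorem 1 also covers leader-following consensus with noise that is not shared. Suppose the $\epsilon_{u,v}(k)$ are centered, have unit variance, and are uncorrelated over ordered pairs and times. For $e^*=0$ and $p=2$,

$$\|R_S(W)\|^2=\sum_{k\in W}m(k)^2\sum_{u\in S}\sum_va_{uv}(k)^2 .$$

This gives an explicit necessary and sufficient test for each switching sequence satisfying Assumption 1. Links inside $S$ now contribute to the residual, which they do not in (7).

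### B. Random Topology Switching

Theorem 1 includes deterministic inputs, so it can be applied to each realization of the weights and the noise. Suppose Assumption 1 holds almost surely. Then the algorithm converges to $e^*$ almost surely if and only if (C1) and (C2) hold almost surely, with absolute values in (6). This requires no independence and no moments. The next theorem gives mean square conclusions.

**Assumption 3.** The graph sequence is random, has an arbitrary law, and is independent of $(e(0),\epsilon(0),\epsilon(1),\dots)$. The gains are deterministic.

Let $\eta(k)$ be the conditional expectation of $e(k)$ given the graph sequence.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let (C1) hold almost surely. Then $e(k)-\eta(k)\to0$ in mean square. Let $e^*$ be any measurable function of the graph sequence. Then $\eta(k)\to e^*$ almost surely if and only if $\Gamma^\gamma_\infty=0$ almost surely. In that case $e(k)\to e^*$ in mean square.*

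*Proof.* Choose a deterministic $k_0$ with $nm(k)\le1/2$ for $k\ge k_0$, and condition on the graphs. By Corollary 1, the conditional variances tend to zero almost surely. By (15) and (17) with $s=k_0$, they are bounded by a deterministic constant, since there are only finitely many graph histories before $k_0$. Dominated convergence proves the first claim.

The sequence $\eta$ obeys (3) with noise $\gamma$. Theorem 1(a), applied to each realization, gives the equivalence. Theorem 2 gives $|\eta(k)|_\infty\le|\eta(k_0)|_\infty+N\bar\gamma$ for $k\ge k_0$, so $\eta$ is also bounded by a deterministic constant. Its almost sure convergence therefore implies mean square convergence. ∎

## V. Sharpness of the error bound

**Proposition 1.** *Let $N\ge1$, $\rho>0$, $\sigma\ge0$, and let $0<m(k)\le1/2$ with $\sum_km(k)=\infty$. Take $e^*=0$ and $e(0)=0$. Consider all switching sequences with one undirected link of unit weight at a time, and all deterministic shared noises satisfying (9) on every window. The supremum of $|e(t)|_\infty$ over these choices and over $t$ is exactly $N\rho+(2N-1)\sigma$.*

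*Proof.* Theorem 2 gives the upper bound. For the lower bound, use the path $0,1,\dots,N$ with reference node $0$. A *visit* to the link $\{j-1,j\}$ activates only that link and has three stages. Writing $\epsilon=\epsilon_{j,j-1}$, these are:

1. $\epsilon=-\rho$, until the gains used sum to at least $\sigma/(2\rho)$;
2. $\epsilon=\rho$, for a number of steps to be chosen;
3. $\epsilon=\rho+\sigma/m(k)$, for one step.

We first check (9) for any sequence of visits. Fix a cut and a sign. During one visit, $\pm\mathbf 1_S^\top w(k)-\rho c_S(k)$ is identically one of

$$0,\qquad m(k)(-\epsilon-\rho),\qquad m(k)(\epsilon-\rho).$$

The first two are never positive. The third is positive only at the last step, where it equals $\sigma$, and its sum over a complete visit is nonpositive. In any window, only an incomplete first visit can therefore make a positive contribution. That contribution is at most $\sigma$, which proves (9).

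For $j\ge2$, a visit preserves $e_j+e_{j-1}$. Stage 2 drives $e_j-e_{j-1}$ to $\rho$, and stage 3 adds $2\sigma$. As stage 2 is lengthened, the outcome of the visit tends to the orthogonal projection of its starting point onto

$$H_j=\{e_j-e_{j-1}=\rho+2\sigma\}.$$

For $j=1$ the same holds with $H_1=\{e_1=\rho+\sigma\}$.

These hyperplanes have a single common point, at which $e_N=N\rho+(2N-1)\sigma$. Cyclic projections converge to this point, by Kaczmarz's theorem [16]. Visits approximate any finite number of cycles as closely as we wish. ∎

**Remark 2.** No such bound holds for $\theta=1$. Join two non-reference nodes by a unit link, and take $m(k)=1$ and $\epsilon_{1,2}(k)=-\epsilon_{2,1}(k)=(-1)^k$. Then (9) holds with $\rho=1$ and $\sigma=0$, but $|e_1-e_2|$ grows linearly.

## VI. Examples

Assumption 2 is in force in this section, and Assumption 3 is added when the graphs are random. The cut condition can often be checked one link at a time. Let $\pi_{uv}(k)=\pi_{vu}(k)\ge0$ be nominal link frequencies. A superscript $\pi$ marks quantities computed with $\pi$ in place of $a$.

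**Proposition 2.** *Suppose that for every cut $S$ and all $u\in S$, $v\notin S$,*

$$\lim_{s\to\infty}\ \sup_{W\subset[s,\infty)}\frac{\big|\sum_{k\in W}m(k)(a_{uv}(k)-\pi_{uv}(k))\big|}{1+C_S^\pi(W)}=0.\tag{18}$$

*Suppose also that $e^\pi(k)=L_b^\pi(k)^{-1}D^\pi(k)\gamma$ is defined and tends to $e^*$. Then $\Gamma^\gamma_\infty=0$, and (C1) holds if and only if it holds for $\pi$.*

*Proof.* By (18) and (7), both $C_S-C_S^\pi$ and $R_S^\gamma-R_S^{\gamma,\pi}$ are $o(1+C_S^\pi)$, uniformly over late windows. This gives the claim about (C1). Moreover,

$$|R_S^{\gamma,\pi}(W)|=\Big|\sum_{k\in W}\mathbf 1_S^\top Q^\pi(k)\big(e^\pi(k)-e^*\big)\Big|\le2C_S^\pi(W)\max_{k\in W}|e^\pi(k)-e^*|_\infty .$$

Hence $\Gamma^\gamma_\infty=0$. ∎

### A. Links with limiting frequencies

Suppose $a_{uv}(k)$ has Cesàro limit $\pi_{uv}$ and $\bar L_b=L_b^\pi$ is invertible, as in [1]. Let $m$ be non-increasing, with

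$$\sum_km(k)=\infty,\qquad\sup_k\,k\,m(k)<\infty.\tag{19}$$

Put $Y_k=\sum_{j<k}(a_{uv}(j)-\pi_{uv})$. Summation by parts on $W=[s,t)$ gives

$$\Big|\sum_{k\in W}m(k)(a_{uv}(k)-\pi_{uv})\Big|\le\Big(2s\,m(s)+\sum_{k\in W}m(k)\Big)\sup_{k\ge s}\frac{|Y_k|}{k}.$$

Since $\mathbf 1_S^\top\bar L_b\mathbf 1_S>0$, both (18) and (C1) hold. Corollary 1 now recovers Theorem 1 of [1]. An ergodic finite Markov chain has limiting frequencies almost surely, so Theorem 3 recovers Theorem 2 of [1].

Liao and Barooah note that their gain is a special case of the conditions $\sum m=\infty$, $\sum m^2<\infty$, and they expect that its form can be relaxed. Among non-increasing gains tending to zero, (19) is *exactly* what is needed for their Theorem 1 to hold on all the networks it covers.

Divergence of the sum is necessary by (C1). Suppose next that $k\,m(k)$ is unbounded. Choose $k_{j+1}>2k_j$ with $k_jm(k_j)\ge j+2$, and let $W_j$ consist of the $\lceil1/m(k_j)\rceil$ indices ending at $k_j$. The union of these windows has density zero, while $\sum_{k\in W_j}m(k)\ge1$.

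Take $\mathcal V_b=\{1\}$ and $\mathcal V_r=\{2,3\}$. Keep the unbiased links $\{1,2\}$ and $\{2,3\}$ always active. Activate $\{1,3\}$, with $\gamma_{1,3}=1$, only on the windows $W_j$. Every graph is connected, the averages exist, and $\bar L_b^{-1}\bar D\gamma=0$. For $e^*=0$, however, the ratio in (6) is at least $1/3$ on every $W_j$. So the error does not tend to zero. In particular, the gain $(k+1)^{-3/4}$ can fail.

### B. Links that become rare

Take one reference node and a connected graph of possible links. Let the graphs at different times be independent, and for each possible link let

$$P(a_{uv}(k)=1)=\pi_{uv}(k)=p_{uv}(k+1)^{-\ell_{uv}},\qquad 0<p_{uv}\le1,\quad \ell_{uv}\ge0.$$

Let $m(k)=c(k+1)^{-b}$, with $c>0$ and $0<b\le1$. Unless the links with $\ell_{uv}=0$ connect the network, $\bar L_b$ is singular and the theorems of [1] do not apply.

For a spanning tree $\mathcal T$, put $p(\mathcal T)=\prod_{\{u,v\}\in\mathcal T}p_{uv}$. Let $g_u(\mathcal T)$ be the sum of the biases along the path in $\mathcal T$ from $u$ to the reference. Let $\mathcal M$ be the set of minimum spanning trees for the lengths $\ell_{uv}$.

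**Corollary 2.** *If the links with $\ell_{uv}+b\le1$ connect the network, then in mean square*

$$e_u(k)\longrightarrow\frac{\sum_{\mathcal T\in\mathcal M}p(\mathcal T)\,g_u(\mathcal T)}{\sum_{\mathcal T\in\mathcal M}p(\mathcal T)}.\tag{20}$$

*Otherwise (C1) fails almost surely.*

*Proof.* Fix a link, $\delta\in(0,1]$ and $s$, and put $\xi=\delta/m(s)$. For $k\ge s$ we have $x=\xi m(k)\le\delta$. Hence

$$E\,e^{\pm x(a_{uv}(k)-\pi_{uv}(k))}\le e^{x^2\pi_{uv}(k)}\le e^{\delta x\pi_{uv}(k)}.$$

Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-2e^{-\delta^2/m(s)}$, all $t>s$ satisfy

$$\Big|\sum_{k=s}^{t-1}m(k)(a_{uv}(k)-\pi_{uv}(k))\Big|\le\delta\Big(1+\sum_{k=s}^{t-1}m(k)\pi_{uv}(k)\Big).$$

The failure probabilities are summable in $s$. By the Borel–Cantelli lemma, (18) holds almost surely.

The vector $e^\pi(k)$ is the weighted least squares solution of the equations $e_u-e_v=\gamma_{u,v}$. For a system of full column rank, this solution is the average of the solutions of the nonsingular square subsystems. Each is weighted by its squared determinant times the product of its row weights [17]. Here those subsystems are the spanning trees, and their determinants are $\pm1$.

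Thus $e^\pi_u(k)$ is the average of $g_u(\mathcal T)$ with weights proportional to $p(\mathcal T)(k+1)^{-\ell(\mathcal T)}$, where $\ell(\mathcal T)$ is the length of the tree. It tends to the right side of (20). Finally, (C1) holds for $\pi$ exactly when every cut is crossed by a link with $\ell_{uv}+b\le1$. Proposition 2 and Theorem 3 complete the proof. ∎

Every set of exponents $\ell_{uv}<1$ is therefore tolerated by a suitable gain. This does not conflict with the threshold $1/2$ of [5], whose noise model does not have the cancellation in (7).

## VII. Conclusion

For symmetric or balanced weights and eventually small steps, convergence of DiSync is decided by two conditions on cuts. The cut residuals determine the asymptotic error up to a factor depending only on the number of nodes and the step bound. When the error converges, its limit is given by (8).

Two questions remain open. The proof uses nonnegative column sums, so it does not cover general unbalanced digraphs. For random graphs we have an exact criterion for almost sure convergence, but only a sufficient one for mean square convergence of the full error.

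## References

[1] C. Liao and P. Barooah, "Accurate distributed time synchronization in mobile wireless sensor networks from noisy difference measurements," arXiv:1412.7888, 2014.

[2] M. Huang, S. Dey, G. N. Nair, and J. H. Manton, "Stochastic consensus over noisy networks with Markovian and arbitrary switches," *Automatica*, vol. 46, 2010.

[3] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[4] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[5] G. Chen, L. Y. Wang, C. Chen, and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1510.07021.

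[6] B. Touri and A. Nedić, "On ergodicity, infinite flow, and consensus in random models," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013; arXiv:1102.2361.

[8] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[9] I-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probab.*, vol. 28, 1996.

[10] E. K. P. Chong, I-J. Wang, and S. R. Kulkarni, "Noise conditions for prespecified convergence rates of stochastic approximation algorithms," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[11] S. Muthukrishnan and R. Rajaraman, "An adversarial model for distributed dynamic load balancing," DIMACS Tech. Rep. 98-40, 1998.

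[12] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, vol. 37, 2008.

[13] B. Chazelle, "The total s-energy of a multiagent system," *SIAM J. Control Optim.*, vol. 49, 2011.

[14] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, 1996.

[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516, 2019.

[16] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bull. Int. Acad. Polon. Sci. Lett. A*, 1937.

[17] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.
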